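# Scheduling Privacy Budgets in Continuous Data Release under Temporal Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When differentially private statistics of Markov data are published at every time point, the privacy budgets must be lowered to keep the temporal privacy leakage (TPL) below a target $\alpha$. Cao, Yoshikawa, Xiao and Xiong do this with a schedule that is constant except at its two ends. We ask whether budgets that vary over time can do better. First, under their recursive calculation of TPL, we prove that their schedule has the largest total budget for all transition matrices and all horizons if and only if $\alpha\le 4\log(2+\sqrt3)\approx5.27$. Above this threshold it can pay to skip releases. Second, we prove an exchange inequality that holds for every Markov chain and every $\alpha$, for both the recursive and the exact leakage. It implies that, in the long run, the best constant budget is at least half of the optimal mean budget, and that its Laplace noise exceeds the optimum by a factor of at most $(4+3\sqrt2)/8\approx1.0303$. Third, we show that both constants are sharp, already for chains with two states.

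## 1 Introduction

Servers that monitor traffic or health publish statistics about the same people again and again. Event-level differential privacy [3], [4] protects each release with its own budget $\epsilon_t$. If a user's values follow a Markov chain, however, earlier and later releases also carry information about her value at time $t$. Cao et al. [1], [2] call the combined loss *temporal privacy leakage* (TPL) and calculate it by a backward and a forward recursion. They also construct a schedule of budgets whose calculated leakage equals a target $\alpha$ at every time. We call it the *equalizing schedule*.

No budget of the equalizing schedule can be raised on its own, so the schedule looks optimal. Example 1 shows that it need not be.

**Example 1.** Suppose that a user is occasionally in a rare state, such as a hospital visit, with transition matrix
$$P=\begin{pmatrix}0.1&0.9\\0.001&0.999\end{pmatrix}.$$
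In either direction of time, one step of this chain reduces a leakage $\log X$ to $\log\frac{900+100X}{999+X}$. Let $\alpha=\log17034$. One step takes $501$ to $34$, and $501\cdot34=17034$. So the equalizing schedule spends $\log(501/34)\approx2.69$ at each interior time.

Now spend $\log300$ at odd times and nothing at even times. By induction, the leakage arriving from either side is at most $\log7.4$ at odd times and at most $\log70$ at even times. Both $300\cdot7.4^2$ and $70^2$ are below $17034$, so the target is met. The mean budget is about $2.85$.

The average of this schedule and its shift is a constant schedule that violates the target. Hence the feasible schedules do not form a convex set, and constant budgets cannot be justified by averaging over shifts.

Earlier studies do not say how much is lost by using constant budgets. The two allocations in [1] are compared only with each other. The conversions in [6], [7] calibrate one budget for all entries. The optimality results in [9], [10] concern a peak objective or a single protected time. We therefore study the following problems.

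- When is the equalizing schedule *exactly optimal*? (Section 3)
- How much can any schedule *gain* over a constant budget? (Section 4)
- Can this gain be *attained*? (Section 5)

### 1.1 Contributions

First, we find a sharp threshold. Under the recursive calculation, if $\alpha\le\alpha_c=4\log(2+\sqrt3)$, the equalizing schedule maximizes the total budget for all backward and forward matrices and all horizons. This covers the targets $\alpha=1$ and $\alpha=2$ used in the experiments of [1]. For every $\alpha>\alpha_c$ there is a two-state chain on which releasing at every other time is better.

Second, we prove that one unit of budget given up at some time buys at most two units at other times. This *exchange inequality* also holds for the exact worst-case leakage, which can be smaller than the recursive one. It requires no reversibility, mixing or positivity. As a consequence, in the long run the best constant budget is within $3.04\%$ of the optimal absolute noise and within $4.07\%$ of the optimal noise variance.

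Third, we prove a converse. Every finite list of relative budgets that satisfies the exchange inequality strictly occurs in a feasible periodic schedule for some two-state chain. So our approximation factors are best possible.

## 2 Preliminaries

### 2.1 Differential Privacy

A mechanism is $\epsilon$-DP if changing one user's value changes the probability of any set of outputs by a factor of at most $e^\epsilon$ [3]. The Laplace mechanism achieves this with noise of scale proportional to $1/\epsilon$. All logarithms are natural.

Fix a target user with $n\ge2$ possible values. For a positive vector $h\in\mathbb R^n$, let
$$\operatorname{osc}(h)=\log\frac{\max_a h(a)}{\min_a h(a)},\qquad \mathcal H(x)=\{h>0:\operatorname{osc}(h)\le x\}.$$
Products of vectors are entrywise, and operations on sets of vectors are elementwise. Splitting a vector into two powers shows that $\mathcal H(x)\mathcal H(y)=\mathcal H(x+y)$.

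As in [1], the adversary knows the data of all other users. The likelihood of an output of an $\epsilon$-DP mechanism, as a function of the target's value, then lies in $\mathcal H(\epsilon)$. Conversely, every $h\in\mathcal H(\epsilon)$ is proportional to such a likelihood. To see this, scale $h$ so that $h\le1/2$, and on value $a$ output a bit with mean $h(a)$.

### 2.2 Privacy Leakage

Let $l^t$ be the user's value at time $t\in[1,T]$. Given $l^t$, the past and the future are independent Markov chains with transition matrices $P^B$ and $P^F$. For a stationary chain, $P^B$ is the time reversal of $P^F$, but we allow any pair. A *schedule* is a vector $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_T)\ge0$. At each time $t$ an $\epsilon_t$-DP mechanism is run with fresh randomness.

The possible likelihoods of the outputs before $t$ and after $t$, as functions of $l^t$ and up to scaling, form the sets
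$$U_1=V_T=\mathcal H(0),\qquad U_{t+1}=P^B\big(\mathcal H(\epsilon_t)U_t\big),\qquad V_{t-1}=P^F\big(\mathcal H(\epsilon_t)V_t\big).$$

**Definition 1 (Exact TPL).** The largest log-likelihood ratio between two values of $l^t$, over all mechanisms with the given budgets and all outputs, is
$$\mathrm{TPL}^{\rm ex}_t(\boldsymbol\epsilon)=\epsilon_t+\sup\{\operatorname{osc}(w):w\in U_tV_t\}.$$

The calculation in [1] keeps only the oscillation of these vectors. The *privacy loss function* of a matrix $P$ is $\mathcal L(x)=\sup\{\operatorname{osc}(Ph):h\in\mathcal H(x)\}$. Write $\mathcal L^B$ and $\mathcal L^F$ for those of $P^B$ and $P^F$.

**Definition 2 (Recursive TPL [1]).** Let
$$u_1=v_T=0,\qquad u_{t+1}=\mathcal L^B(u_t+\epsilon_t),\qquad v_{t-1}=\mathcal L^F(v_t+\epsilon_t).$$
The backward and forward leakages are $u_t+\epsilon_t$ and $v_t+\epsilon_t$, and
$$\mathrm{TPL}^{\rm rec}_t(\boldsymbol\epsilon)=u_t+\epsilon_t+v_t .$$

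A *resampling chain* keeps its value with probability $\theta\in(0,1)$ and otherwise draws a value from a fixed distribution with least mass $\pi>0$. It is reversible, so we take $P^B=P^F$. Example 1 is of this type. So are the smoothed identity matrices in the experiments of [1], for which $\pi=1/n$.

**Lemma 1.**

(i) *Each $\mathcal L$ is the maximum of finitely many pieces*
$$\ell_{q,d}(x)=\log\frac{1+q(e^x-1)}{1+d(e^x-1)},\qquad 0\le d\le q\le1 .$$
*Both $\mathcal L(x)$ and $x-\mathcal L(x)$ are nondecreasing and vanish at $0$. Unless $\mathcal L$ is zero or the identity, $0<\mathcal L(x)<x$ for all $x>0$.*

(ii) *We have $\epsilon_t\le\mathrm{TPL}^{\rm ex}_t\le\mathrm{TPL}^{\rm rec}_t\le\sum_s\epsilon_s$. Neither leakage decreases when a budget is raised or the schedule is extended.*

(iii) *For a resampling chain, $\mathcal L=\ell_{q,d}$ with $d=(1-\theta)\pi$ and $q=d+\theta$, and $\mathrm{TPL}^{\rm ex}_t=\mathrm{TPL}^{\rm rec}_t$.*

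The formula in (i) is due to [1]. All proofs not given in the text are in the appendices.

### 2.3 Problem Setting

Fix $\alpha>0$ and one of the two leakages. A schedule is *feasible* if its leakage is at most $\alpha$ at every time. We measure a schedule by its *total budget* $\sum_t\epsilon_t$ and by its *mean noise*
$$N_p(\boldsymbol\epsilon)=\frac1T\sum_{t=1}^T\epsilon_t^{-p},\qquad p>0 .$$
Up to a constant, $N_1$ is the mean absolute Laplace noise, which is the utility measure of [1]. Likewise, $N_2$ is the mean noise variance.

**Definition 3 (Equalizing schedule [1, Algorithm 8]).** Let $\alpha^B,\alpha^F\in[0,\alpha]$ solve
$$\mathcal L^B(\alpha^B)+\alpha^F=\alpha=\alpha^B+\mathcal L^F(\alpha^F),\tag{1}$$
and let $\epsilon_m=\alpha^B+\alpha^F-\alpha$. The equalizing schedule is $(\alpha^B,\epsilon_m,\dots,\epsilon_m,\alpha^F)$, or $(\alpha)$ if $T=1$.

A solution exists by the intermediate value theorem applied to $x+\mathcal L^F(\alpha-\mathcal L^B(x))$. Put $u^*=\mathcal L^B(\alpha^B)$ and $v^*=\mathcal L^F(\alpha^F)$. Then
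$$\epsilon_m=\alpha^B-u^*=\alpha^F-v^*\ge0,\qquad u^*+\epsilon_m+v^*=\alpha .\tag{2}$$
The value $\epsilon_m$ is unique. Indeed, by (2) and Lemma 1(i), a larger value would need larger $\alpha^B$ and $\alpha^F$, contrary to (1). The equalizing schedule has recursive TPL equal to $\alpha$ at every time, and its total budget is $\alpha+(T-1)\epsilon_m$.

## 3 Maximizing the Total Budget

In this section feasibility refers to the recursive TPL.

### 3.1 A Clock for Privacy Leakage

We first change coordinates so that a piece of $\mathcal L$ removes the same amount of leakage at every level. For a piece $\ell_{q,d}$ with $\theta=q-d\in(0,1)$, put $\pi=d/(1-\theta)\in[0,1]$. Define its *clock* by
$$A(x)=\log\frac{e^x-1}{1+\pi(e^x-1)},\qquad x>0 .$$
This is the classical linearizing coordinate of a Möbius map.

**Lemma 2.** *We have $A(\ell_{q,d}(x))=A(x)-\log(1/\theta)$, $A'>0$ and $A''<0$. Moreover,*
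$$\frac{A'''(x)}{A''(x)}\le\chi(x):=\frac{\cosh(x/2)-2}{\sinh(x/2)},\tag{3}$$
*with equality when $\pi=1/(1+e^{3x/2})$. The function $\chi$ is strictly concave on $(0,\infty)$.*

The bound (3) does not depend on the matrix. This is why a universal threshold exists.

A release raises the backward leakage through an interval of levels. At level $x$, the leakage from the future is at most $\alpha-x$. Thus a unit of budget spent at level $x$ costs $A_B'(x)$ on the backward clock and at least $A_F'(\alpha-x)$ on the forward clock. The equalizing schedule always uses the levels $[u^*,\alpha^B]$. The next lemma gives a condition under which these are the cheapest levels.

**Lemma 3.** *Suppose that neither $\mathcal L^B$ nor $\mathcal L^F$ is zero or the identity. Let $A_B$ and $A_F$ be the clocks of pieces that attain $\mathcal L^B(\alpha^B)$ and $\mathcal L^F(\alpha^F)$. If*
$$R(x)=A_B''(x)/A_F''(\alpha-x)$$
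*is strictly decreasing on $(0,\alpha)$, then every feasible schedule satisfies*
$$\sum_{t=1}^T\epsilon_t\le\alpha+(T-1)\epsilon_m .\tag{4}$$
*If $\mathcal L^B$ or $\mathcal L^F$ is zero or the identity, (4) holds with no further condition.*

When the levels near $\alpha/2$ cost more than the surrounding levels, fewer and larger releases are better.

**Lemma 4.** *Let $0<\pi\le1/2$, and suppose that the clock with parameter $\pi$ has $A'''(\alpha/2)<0$. Then there are $\theta\in(0,1)$ and $h>0$ with the following properties. For a resampling chain with parameters $\theta,\pi$, we have $h>\epsilon_m$, and*
$$(\alpha/2+h,\ 0,\ 2h,\ 0,\ \dots,\ 2h,\ 0,\ \alpha/2+h)$$
*is feasible for every odd $T\ge3$. Its total budget is $\alpha+(T-1)h$.*

### 3.2 The Threshold

**Theorem 1.** *Let $\alpha_c=4\log(2+\sqrt3)$.*

(i) *If $\alpha\le\alpha_c$, the equalizing schedule has the largest total budget among feasible schedules, for all $n$, $P^B$, $P^F$ and $T$.*

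(ii) *If $\alpha>\alpha_c$, there is a two-state resampling chain for which it is not optimal at any odd $T\ge3$. Its shortfall grows linearly in $T$.*

*Proof.* The condition $\alpha\le\alpha_c$ means $\cosh(\alpha/4)\le2$, that is, $\chi(\alpha/2)\le0$. In this case Lemma 2 gives
$$(\log R)'(x)\le\chi(x)+\chi(\alpha-x)\le2\chi(\alpha/2)\le0 .$$
The middle inequality is strict for $x\ne\alpha/2$. So Lemma 3 proves (i).

If $\alpha>\alpha_c$, take $\pi=1/(1+e^{3\alpha/4})$. Then $A'''/A''=\chi>0$ at $\alpha/2$, so $A'''(\alpha/2)<0$. Lemma 4 proves (ii). ∎

By Lemma 1(iii), the failure in (ii) also occurs for the exact leakage. For resampling chains, such a failure requires a rare state.

**Corollary 1.** *Consider resampling chains with least mass $\pi$. The equalizing schedule maximizes the total budget for all $\theta$, $\alpha$ and $T$ if and only if $\pi(1-\pi)\ge1/36$. For smoothed identity matrices this means $n\le34$.*

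## 4 Bounding the Gain from Scheduling

### 4.1 The Exchange Inequality

We now allow any $\alpha$ and either leakage. Write $x_+=\max(x,0)$.

**Theorem 2 (Exchange inequality).** *Let $\mathrm{TPL}$ be the exact or the recursive leakage. For two schedules $\boldsymbol\epsilon,\boldsymbol\epsilon'$ of length $T$, let $I=\{t:\mathrm{TPL}_t(\boldsymbol\epsilon)\le\mathrm{TPL}_t(\boldsymbol\epsilon')\}$. Then*
$$\sum_{t\in I}(\epsilon_t-\epsilon'_t)_+\le2\sum_{t=1}^T(\epsilon'_t-\epsilon_t)_+ .$$

The reason is that moving budget toward time $t$ never lowers the leakage at $t$. A unit saved at one time can therefore offset at most one extra unit later and one extra unit earlier. The counting step of the proof is a discrete form of Riesz's rising sun argument for the Hardy–Littlewood maximal inequality [13], written with Lindley's queueing recursion [14].

### 4.2 Guarantees for Constant Budgets

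For $p>0$, let $\beta=2^{p/(p+1)}$ and
$$K_p=\frac{p^p}{(p+1)^{p+1}(\beta-1)^p(2-\beta)} .$$
In particular, $K_1=(4+3\sqrt2)/8=1.0303\ldots$ and $K_2=1.0406\ldots$

**Lemma 5.** *If $c>0$ and $\sum_t(\epsilon_t-c)_+\le2\sum_t(c-\epsilon_t)_+$, then $\frac1T\sum_t\epsilon_t\le2c$ and $N_p(\boldsymbol\epsilon)\ge c^{-p}/K_p$.*

For the recursive leakage we obtain bounds at every horizon.

**Theorem 3.** *Let $\bar\epsilon=\epsilon_m+(\alpha-\epsilon_m)/T$ be the mean budget of the equalizing schedule. For all $P^B$, $P^F$, $\alpha$ and $T$, every schedule that is feasible for the recursive TPL satisfies*
$$\sum_t(\epsilon_t-\bar\epsilon)_+\le2\sum_t(\bar\epsilon-\epsilon_t)_+ .\tag{5}$$
*Hence its mean budget is at most $2\bar\epsilon$, and $N_p(\boldsymbol\epsilon)\ge\bar\epsilon^{-p}/K_p$. If $\alpha\le\alpha_c$, these two bounds improve to $\bar\epsilon$ and $\bar\epsilon^{-p}$.*

The equalizing schedule has $N_p\le\epsilon_m^{-p}$. So, if $\epsilon_m>0$, its noise is within a factor $K_p(1+\alpha/(T\epsilon_m))^p$ of the optimum. For $\alpha\le\alpha_c$ it is asymptotically optimal.

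Let $\epsilon^\circ$ be the supremum of the constant budgets that are feasible at every horizon. For the recursive leakage, (5) shows that $\epsilon^\circ=\epsilon_m$. For the exact leakage $\epsilon^\circ$ can be larger, but the same factors apply.

**Theorem 4.** *Fix $P^B$, $P^F$ and $\alpha$, and define feasibility and $\epsilon^\circ$ by the exact TPL. For any feasible schedules $\boldsymbol\epsilon^{(T)}$ of lengths $T\to\infty$,*
$$\limsup_{T\to\infty}\frac1T\sum_t\epsilon^{(T)}_t\le2\epsilon^\circ,\qquad \liminf_{T\to\infty}N_p(\boldsymbol\epsilon^{(T)})\ge\frac{(\epsilon^\circ)^{-p}}{K_p},$$
*where $0^{-p}=\infty$.*

## 5 Attaining the Bounds

### 5.1 Periodic Schedules on Two States

Up to its boundary case, the exchange inequality is the only restriction on the long-run distribution of relative budgets that holds for all chains and targets.

**Theorem 5.** *Let $z_1,\dots,z_k\ge0$ satisfy $\sum_i(z_i-1)_+<2\sum_i(1-z_i)_+$. There are a two-state resampling chain, a target $\alpha$, and a periodic sequence of budgets with the following properties. One period lists each of $z_1\epsilon_m,\dots,z_k\epsilon_m$ equally often, and every finite segment is feasible for both leakages.*

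The schedule alternates a phase of low budgets with a phase of high budgets. Each low phase protects the end of the preceding high phase and the start of the following one. In this way its savings are used twice.

**Corollary 2.** *The factors $2$ and $K_p$ in Theorems 3 and 4 cannot be improved, even for two-state chains.*

### 5.2 Exact Leakage at Small Targets

Theorem 1 holds for the exact leakage of resampling chains. It does not extend to the exact leakage of all chains.

**Theorem 6.** *For every $\alpha>0$ there is a stationary four-state chain such that, for the exact TPL, the schedule $(\alpha,0,\alpha,0,\dots)$ is feasible while $\epsilon^\circ<\alpha/2$.*

### 5.3 Discussion

We note three limits of these results.

First, $\alpha_c$ is the sharp threshold for the total budget. For $N_p$ we prove only that $\alpha\le\alpha_c$ suffices for asymptotic optimality under the recursive leakage. The chains built for Corollary 2 use large $\alpha$.

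Second, the equalizing schedule can have poor noise at short horizons. For identity matrices it has $\epsilon_m=0$, although the constant $\alpha/T$ is feasible. The constant $\max(\epsilon_m,\alpha/T)$ is always feasible and is at least $\bar\epsilon/2$. By Theorem 3, under the recursive leakage it is within a factor $2^pK_p$ of the optimal noise at every horizon.

Third, we optimize the budgets of separate DP mechanisms and measure the noise they add. We do not bound the error of estimators that pool several releases, or of mechanisms designed directly for a given chain.

## 6 Related Work

Event-level privacy under continual observation was introduced by Dwork et al. [4]. Kellaris et al. [5] allocate budgets subject to a bound on their sum in every window. Those constraints are linear, so summing them shows that a constant budget maximizes the long-run mean. Example 1 shows that TPL constraints behave differently.

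TPL is an inferential guarantee in the sense of Pufferfish privacy [16]. Song et al. [6], Bai et al. [7] and Lange et al. [12] give sufficient conditions for such guarantees on Markov data. Ghosh and Kleinberg [8] find the exact worst-case leakage of a given budget vector for positively affiliated binary data. The two-state case of Lemma 1(iii) also follows from their theorem. Chakrabarti et al. [11] optimize local randomization for a binary Markov chain. None of these results compares a constant budget with all time-varying schedules.

Besides [1], [2], two studies are closest to ours. Zhang et al. [9] show that identical, evenly spaced releases are optimal for trading a peak privacy risk against a peak age penalty. Our objectives are time averages, for which constant budgets can be suboptimal. Massny et al. [10] characterize optimal local redaction for one protected sample of a binary chain through a Markov decision process. We protect all times at once, so every budget is constrained from both sides. We know of no earlier optimality threshold or approximation guarantee for the allocation problem of [1].

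## 7 Conclusions

We determined when the equalizing schedule maximizes the total budget for all chains, and how far constant budgets can be from optimal. Under the recursive leakage the threshold is $\alpha=4\log(2+\sqrt3)$. For every chain and target, and for either leakage, scheduling improves the long-run absolute noise by a factor of at most $(4+3\sqrt2)/8$, and this factor is sharp. It remains open to find the smallest target at which scheduling lowers the long-run noise, and to describe the optimal schedules above the threshold.

## References

[1] Y. Cao, M. Yoshikawa, Y. Xiao, and L. Xiong, "Quantifying differential privacy in continuous data release under temporal correlations," arXiv:1711.11436; *IEEE TKDE*, 2019.

[2] Y. Cao, M. Yoshikawa, Y. Xiao, and L. Xiong, "Quantifying differential privacy under temporal correlations," *ICDE*, 2017.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

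[4] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[5] G. Kellaris, S. Papadopoulos, X. Xiao, and D. Papadias, "Differentially private event sequences over infinite streams," *PVLDB*, 2014.

[6] S. Song, Y. Wang, and K. Chaudhuri, "Pufferfish privacy mechanisms for correlated data," *SIGMOD*, 2017.

[7] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng, "Composition for Pufferfish privacy," arXiv:2602.02718, 2026.

[8] A. Ghosh and R. Kleinberg, "Inferential privacy guarantees for differentially private mechanisms," *ITCS*, 2017.

[9] M. Zhang, E. Wei, R. Berry, and J. Huang, "Age-dependent differential privacy," arXiv:2209.01466, 2022.

[10] L. Massny, R. Bitar, F. Ye, and S. El Rouayheb, "The right to be forgotten under correlation: Privacy-utility tradeoffs," arXiv:2610.17088, 2026.

[11] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, and F.-Y. Yu, "Optimal local Bayesian differential privacy over Markov chains," arXiv:2206.11402, 2022.

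[12] M. Lange, P. Guerra-Balboa, J. Parra-Arnau, and T. Strufe, "Balancing privacy and utility in correlated data: A study of Bayesian differential privacy," *PVLDB*, 2025.

[13] F. Riesz, "Sur un théorème de maximum de MM. Hardy et Littlewood," *J. London Math. Soc.*, 1932.

[14] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, 1952.

[15] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., AMS, 2001.

[16] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM TODS*, 2014.

## Appendix A: Proof of Lemma 1

(i) After scaling, $h$ ranges over the box $[1,e^x]^n$. A ratio $(Ph)(a)/(Ph)(b)$ of positive linear functions is maximized at a vertex $h=\mathbf 1+(e^x-1)\mathbf 1_S$. This gives $\ell_{q,d}$ with $q=P(a,S)$ and $d=P(b,S)$. Pairs with $q<d$ give nonpositive values and can be dropped.

Put $\sigma_k(x)=ke^x/(1-k+ke^x)$. Then $\ell_{q,d}'=\sigma_q-\sigma_d\in[0,1]$. This derivative is positive unless $q=d$, and it is below $1$ unless $(q,d)=(1,0)$. The remaining claims follow.

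(ii) By induction, $U_t\subseteq\mathcal H(u_t)$ and $V_t\subseteq\mathcal H(v_t)$. Together with $\mathcal L(x)\le x$, this gives the inequalities. Both recursions are monotone in the budgets. Adding a zero budget at either end does not change the leakage at the existing times.

(iii) Let $\omega$ be the resampling distribution. A pair with $q>d$ has $d=(1-\theta)\omega(S)$ and $q=d+\theta$, with $S$ nonempty. Since $e^{\ell_{q,d}(x)}=1+\theta(e^x-1)/(1+d(e^x-1))$, the best $S$ consists of one rarest state.

List that state first. The matrix maps $(e^x,1,\dots,1)$ to a multiple of $(e^{\mathcal L(x)},1,\dots,1)$. Hence the likelihoods $(e^{\epsilon_s},1,\dots,1)$ attain the recursive leakage. ∎

## Appendix B: Proof of Lemma 2

Let $s=e^x-1$ and $\tilde s=e^{\ell_{q,d}(x)}-1=\theta s/(1+ds)$. Since $d=\pi(1-\theta)$, we have $1/\tilde s+\pi=(1/s+\pi)/\theta$. This is the first claim, because $A(x)=-\log(1/s+\pi)$.

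Put $\rho=e^x/(e^x-1)>1$, $\sigma=\sigma_\pi(x)\in[0,1]$ and $w=\rho+\sigma-1>0$. Then $\rho'=\rho(1-\rho)$ and $\sigma'=\sigma(1-\sigma)$. Therefore
$$A'=\rho-\sigma>0,\qquad A''=-wA'<0,\qquad w'=-w^2+(2\rho-1)w-2\rho(\rho-1).$$
By the inequality of arithmetic and geometric means,
$$\frac{A'''}{A''}=\frac{w'}{w}-w=2\rho-1-2w-\frac{2\rho(\rho-1)}{w}\le2\rho-1-4\sqrt{\rho(\rho-1)} .$$
The right side is $\chi(x)$, because $2\rho-1=\coth(x/2)$ and $2\sqrt{\rho(\rho-1)}=1/\sinh(x/2)$.

Equality holds when $w=\sqrt{\rho(\rho-1)}$. This means $\sigma=1/(1+e^{x/2})$, or equivalently $\pi=1/(1+e^{3x/2})$. Finally,
$$\chi(x)=\tfrac32\tanh(x/4)-\tfrac12\coth(x/4)$$
is a sum of two strictly concave functions on $(0,\infty)$. ∎

## Appendix C: Proof of Lemma 3

If $\mathcal L^B$ is the identity, then $\sum_t\epsilon_t=\mathrm{TPL}^{\rm rec}_T\le\alpha$, and (4) follows. The case of $\mathcal L^F$ is symmetric. Otherwise we use induction on $T$. The case $T=1$ is immediate, so let $T\ge2$.

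**Step 1: a small budget at an end.** Suppose that $\epsilon_1\le\alpha^B$. The schedule $(\mathcal L^B(\epsilon_1)+\epsilon_2,\epsilon_3,\dots,\epsilon_T)$ has the same leakages as the original has at times $2,\dots,T$. So it is feasible. Its total budget is smaller by
$$\epsilon_1-\mathcal L^B(\epsilon_1)\le\alpha^B-\mathcal L^B(\alpha^B)=\epsilon_m ,$$
and (4) follows by induction. The case $\epsilon_T\le\alpha^F$ is symmetric. If $\mathcal L^F=0$ then $\alpha^B=\alpha$, and if $\mathcal L^B=0$ then $\alpha^F=\alpha$. So this step covers those cases completely.

From now on, $\epsilon_1>\alpha^B$, $\epsilon_T>\alpha^F$, and both loss functions satisfy $0<\mathcal L(x)<x$ for $x>0$. By (1), we have $0<u^*<\alpha^B<\alpha$ and $0<v^*<\alpha^F<\alpha$. In particular the two chosen pieces have $0<\theta<1$. Let $\tau_B,\tau_F$ be their values of $\log(1/\theta)$. Each $\mathcal L$ dominates its piece, so Lemma 2 gives
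$$A_B(x)-A_B(\mathcal L^B(x))\le\tau_B,\qquad A_F(x)-A_F(\mathcal L^F(x))\le\tau_F\tag{6}$$
for $x>0$. Equality holds at $\alpha^B$ and at $\alpha^F$, respectively.

**Step 2: rewriting the total.** Define
$$y_t=u_t+\epsilon_t\quad(1\le t<T),\qquad x_t=u_t\quad(1<t<T),\qquad x_T=\alpha-\epsilon_T .$$
Since $\epsilon_1,\epsilon_T>0$, we have $u_t>0$ for $t>1$ and $v_t>0$ for $t<T$. Feasibility gives $y_t\le\alpha-v_t$ and $x_T\ge u_T$. Hence all the $x_t$ and $y_t$ lie in $(0,\alpha)$.

For a function $G$ on $(0,\alpha)$, put
$$\Sigma(G)=\sum_{t=1}^{T-1}\big[G(y_t)-G(x_{t+1})\big]=G(y_1)-G(x_T)+\sum_{t=2}^{T-1}\big[G(y_t)-G(x_t)\big].$$
Call $G$ *good* if
$$\Sigma(G)\le(T-1)\big[G(\alpha^B)-G(u^*)\big].$$
For $G(x)=x$ we have $\Sigma(G)=\sum_t\epsilon_t-\alpha$. So (4) says that the identity is good. Nonnegative combinations of good functions are good, and we write the identity as such a combination.

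**Step 3: the two clocks.** The function $A_B$ is good by (6), because $x_{t+1}\ge\mathcal L^B(y_t)$.

Let $\tilde A(x)=-A_F(\alpha-x)$. Then $\tilde A(y_1)\le-A_F(v_1)$ and $-\tilde A(x_T)=A_F(v_T+\epsilon_T)$. For $1<t<T$, concavity of $A_F$ and $\alpha-y_t\ge v_t$ give
$$\tilde A(y_t)-\tilde A(x_t)=A_F(\alpha-y_t+\epsilon_t)-A_F(\alpha-y_t)\le A_F(v_t+\epsilon_t)-A_F(v_t).$$
Adding these relations and using (6), we get
$$\Sigma(\tilde A)\le\sum_{t=1}^{T-1}\big[A_F(v_{t+1}+\epsilon_{t+1})-A_F(v_t)\big]\le(T-1)\tau_F .$$
Also $\tilde A(\alpha^B)-\tilde A(u^*)=A_F(\alpha^F)-A_F(v^*)=\tau_F$. So $\tilde A$ is good.

**Step 4: the remainder.** This step is an instance of the bathtub principle [15]. The function $A_B'$ is positive and strictly decreasing, and $\tilde A'$ is positive and strictly increasing. So there are $\mu,\nu>0$ such that $W=\mu A_B'+\nu\tilde A'$ satisfies $W(u^*)=W(\alpha^B)=1$. Its derivative is
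$$W'(x)=-A_F''(\alpha-x)\,\big(\nu-\mu R(x)\big).$$
By Rolle's theorem, $W'$ has a zero in $(u^*,\alpha^B)$. Since $R$ is strictly decreasing, $W'$ is negative before this zero and positive after it. Hence $W\le1$ on $[u^*,\alpha^B]$ and $W\ge1$ elsewhere.

It follows that $Q(x)=x-\mu A_B(x)-\nu\tilde A(x)$ increases on $[u^*,\alpha^B]$ and decreases on each side of this interval. Therefore
$$Q(y)-Q(x)\le Q(\alpha^B)-Q(u^*)\qquad\text{whenever }0<x\le y<\alpha .$$
This bounds the $T-2$ interior terms of $\Sigma(Q)$. For the end terms, $y_1>\alpha^B$ and $x_T<\alpha-\alpha^F=u^*$. So $Q(y_1)\le Q(\alpha^B)$ and $Q(x_T)\ge Q(u^*)$.

Thus $Q$ is good, and so is the identity $Q+\mu A_B+\nu\tilde A$. ∎

## Appendix D: Proofs of Lemma 4 and Corollary 1

*Proof of Lemma 4.* Let $m=\alpha/2$. Choose $h\in(0,m)$ with $A'''<0$ on $[m-h,m+h]$. The function $G(s)=A(m+s)-A(m-s)$ is increasing and has $G(0)=0$. It is strictly concave on $[0,h]$, because $G''(s)=A''(m+s)-A''(m-s)<0$ for $0<s\le h$.

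Put $\tau=G(h)/2$ and $\theta=e^{-\tau}$. Strict concavity gives $h_1<h/2$ with $G(h_1)=\tau$. By Lemma 2, $\mathcal L(m+h_1)=m-h_1$. So $\alpha^B=\alpha^F=m+h_1$ solves (1), and $\epsilon_m=2h_1<h$.

Lemma 2 also gives $\mathcal L(\mathcal L(m+h))=m-h$. By concavity of $A$,
$$A(\mathcal L(m+h))=\tfrac12\big(A(m+h)+A(m-h)\big)\le A(m),$$
so $\mathcal L(m+h)\le m$.

In the stated schedule, $u_t=m-h$ at odd $t>1$ and $v_t=m-h$ at odd $t<T$. The leakage at odd times is therefore $\alpha$. At even times it is $2\mathcal L(m+h)\le\alpha$. ∎

*Proof of Corollary 1.* Let $y=\pi e^x-(1-\pi)e^{-x}$ and $g=1/A'$. Direct calculation gives $g=y+1-2\pi$, $g''=y$ and $(g')^2=y^2+4\pi(1-\pi)$. Hence
$$g^3A'''=2(g')^2-gg''=\Big(y-\frac{1-2\pi}2\Big)^2+9\pi(1-\pi)-\frac14 .$$

If $\pi(1-\pi)\ge1/36$, then $A'''>0$ except at no more than one point. So $-A''$ is positive and strictly decreasing, and Lemma 3 applies for every $\alpha$.

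Otherwise $\pi<1/2$. As $x$ runs over $(0,\infty)$, $y$ increases from $2\pi-1$ to $\infty$. So the square vanishes at some $x>0$, where $A'''(x)<0$. Lemma 4 applies with $\alpha=2x$.

For $\pi=1/n$, the condition reads $n^2\le36(n-1)$. For $n\ge2$ this holds exactly when $n\le34$. ∎

## Appendix E: Proof of Theorem 2

We first isolate the counting step.

**Lemma 6.** *Let $\delta_1,\dots,\delta_T$ be real and let $b_1,f_T\ge0$. Define $b_{t+1}=(b_t-\delta_t)_+$ and $f_{t-1}=(f_t-\delta_t)_+$. Then*
$$\sum_{t:\ \delta_t\le b_t+f_t}(\delta_t)_+\le2\sum_{t=1}^T(-\delta_t)_++b_1+f_T .$$

*Proof.* We have $b_{t+1}=b_t+(-\delta_t)_+-\min\{b_t,(\delta_t)_+\}$. Summing over $t$ and using $b_{T+1}\ge0$ gives
$$\sum_t\min\{b_t,(\delta_t)_+\}\le b_1+\sum_t(-\delta_t)_+ .$$
The same holds for $f$, with $f_T$ in place of $b_1$. If $\delta_t\le b_t+f_t$, then $(\delta_t)_+\le\min\{b_t,(\delta_t)_+\}+\min\{f_t,(\delta_t)_+\}$. Adding the two bounds proves the lemma. ∎

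*Proof of Theorem 2.* Take $\delta_t=\epsilon_t-\epsilon'_t$ and $b_1=f_T=0$. By Lemma 6, it suffices to prove
$$\mathrm{TPL}_t(\boldsymbol\epsilon')\le\mathrm{TPL}_t(\boldsymbol\epsilon)-\delta_t+b_t+f_t .\tag{7}$$
Primes mark the quantities that belong to $\boldsymbol\epsilon'$. Note that $\epsilon'_t+b_t\le\epsilon_t+b_{t+1}$.

*Recursive leakage.* We show $u'_t\le u_t+b_t$ by induction. It holds at $t=1$. By Lemma 1(i),
$$u'_{t+1}\le\mathcal L^B(u_t+b_t+\epsilon'_t)\le\mathcal L^B(u_t+\epsilon_t+b_{t+1})\le u_{t+1}+b_{t+1}.\tag{8}$$
Symmetrically $v'_t\le v_t+f_t$, and (7) follows.

*Exact leakage.* For a stochastic matrix $P$ and positive vectors $h,w$, each entry of $P(hw)/(Pw)$ is a weighted average of the entries of $h$. Therefore
$$P\big(\mathcal H(x)\,w\big)\subseteq\mathcal H(x)\,(Pw).$$
We show $U'_t\subseteq\mathcal H(b_t)U_t$ by induction. It holds at $t=1$, and
$$U'_{t+1}\subseteq P^B\big(\mathcal H(\epsilon'_t+b_t)U_t\big)\subseteq P^B\big(\mathcal H(b_{t+1})\mathcal H(\epsilon_t)U_t\big)\subseteq\mathcal H(b_{t+1})U_{t+1}.$$
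Symmetrically $V'_t\subseteq\mathcal H(f_t)V_t$. So $U'_tV'_t\subseteq\mathcal H(b_t+f_t)U_tV_t$, which gives (7). ∎

## Appendix F: Proofs of Lemma 5 and Theorems 3 and 4

Let $\phi(x)=\min(x,2x)=x_+-2(-x)_+$. Its slope is at least $1$. So, for $E\ge0$,
$$\sum_t\phi(\epsilon_t-c)\le E\quad\Longrightarrow\quad\sum_t\phi\big(\epsilon_t-c-E/T\big)\le0 .\tag{9}$$

*Proof of Lemma 5.* By scaling, assume $c=1$. The hypothesis is $\sum_t\phi(\epsilon_t-1)\le0$. For $z\ge0$ we have $\phi(z-1)\ge z-2$, which gives the first claim.

For the second claim, put
$$z_H=\frac{p}{(p+1)(\beta-1)},\qquad z_L=2^{-1/(p+1)}z_H,\qquad\kappa=pz_H^{-p-1}=(p+1)(\beta-1)z_H^{-p}.$$
The tangents to $z^{-p}$ at $z_H$ and $z_L$ have slopes $-\kappa$ and $-2\kappa$. Their values at $z=1$ are $(p+1)z_H^{-p}-\kappa$ and $(p+1)\beta z_H^{-p}-2\kappa$. Both equal $(p+1)(2-\beta)z_H^{-p}=1/K_p$. Since $z^{-p}$ is strictly convex, it follows that $z_L<1<z_H$ and
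$$z^{-p}\ge1/K_p-\kappa\,\phi(z-1),\tag{10}$$
with equality at $z_L$ and $z_H$. Averaging (10) over the budgets completes the proof. ∎

*Proof of Theorem 3.* Apply Lemma 6 with $\delta_t=\epsilon_t-\epsilon_m$, $b_1=u^*$ and $f_T=v^*$. Since $u^*=\mathcal L^B(u^*+\epsilon_m)$, the induction (8) gives $u^*\le u_t+b_t$ for all $t$. Symmetrically $v^*\le v_t+f_t$.

Feasibility and (2) give $u_t+\epsilon_t+v_t\le u^*+\epsilon_m+v^*$. So $\delta_t\le b_t+f_t$ for all $t$, and Lemma 6 yields
$$\sum_t\phi(\epsilon_t-\epsilon_m)\le u^*+v^*=\alpha-\epsilon_m .$$
Now (9) gives (5), and Lemma 5 gives the two bounds. If $\alpha\le\alpha_c$, the mean budget is at most $\bar\epsilon$ by Theorem 1. Jensen's inequality then gives $N_p\ge\bar\epsilon^{-p}$. ∎

*Proof of Theorem 4.* Fix $c>\epsilon^\circ$. At some horizon $T_0$, the constant schedule $c$ has leakage above $\alpha$ at some time. By time homogeneity and Lemma 1(ii), at any horizon $T\ge T_0$ its leakage exceeds $\alpha$ at all but at most $T_0$ times.

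Apply Theorem 2 with this constant schedule as $\boldsymbol\epsilon'$. At the exceptional times use $\epsilon^{(T)}_t\le\alpha$. This gives
$$\sum_t\phi(\epsilon^{(T)}_t-c)\le T_0\alpha .$$
By (9), Lemma 5 applies with $c+T_0\alpha/T$. Let $T\to\infty$, and then let $c$ decrease to $\epsilon^\circ$. ∎

## Appendix G: Proofs of Theorem 5 and Corollary 2

*Proof of Theorem 5.* Let $S=\sum_i(z_i-1)_+$ and $D=\sum_i(1-z_i)_+$. Repeating the list multiplies both by the number of copies. So we may assume that
$$D\ge1,\qquad S+\max_iz_i\le2D .$$
Put the entries $z_i\le1$ first (the *low phase*) and the others after them (the *high phase*). Extend the list periodically to a sequence $(z_t)$.

**The chain.** Let $M$ be large. Below, $O(\cdot)$ refers to $M\to\infty$ with the list fixed. Take
$$q=e^{-M},\qquad d=e^{-(D+1)M},\qquad P=\begin{pmatrix}q&1-q\\d&1-d\end{pmatrix},\qquad\alpha=(2D+1)M .$$
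Since $d<q$ and $q+d\le1$, this is a resampling chain whose first state is the rarer one. So $\mathcal L=\ell_{q,d}$, and the two leakages agree.

For $0<k\le1$ and $x\ge0$,
$$0\le\log\big(1+k(e^x-1)\big)-(x+\log k)_+\le\log2 .$$
With $\lambda(y)=\min\{(y-1)_+,D\}$, it follows that
$$|\mathcal L(My)-M\lambda(y)|\le\log2\qquad(y\ge0).\tag{11}$$
Also $\mathcal L\le\log(q/d)=DM$ everywhere.

Take the symmetric solution $\alpha^B=\alpha^F=My$ of (1). By (11), $y+\lambda(y)=2D+1+O(1/M)$. The function $y+\lambda(y)$ has slope at least $1$ and equals $2D+1$ at $y=D+1$. Hence $y=D+1+O(1/M)$ and $\epsilon_m=M+O(1)$.

**Feasibility.** Let $\epsilon_t=z_t\epsilon_m$ on a finite segment. By Lemma 1(ii) we may extend the segment, so it suffices to check times at least one period away from both ends. Write $\hat u_t=u_t/M$ and $\hat v_t=v_t/M$. Both are at most $D$, and (11) gives
$$\hat u_{t+1}\le(\hat u_t+z_t-1)_++O(1/M),\qquad\hat v_{t-1}\le(\hat v_t+z_t-1)_++O(1/M).$$
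We iterate these inequalities for at most one period, so the total error remains $O(1/M)$.

Suppose that $t$ is in a low phase. Let $D_<$ and $D_>$ be the sums of $1-z_s$ over the times of this phase before and after $t$. Starting from the two ends of the phase gives $\hat u_t\le D-D_<+O(1/M)$ and $\hat v_t\le D-D_>+O(1/M)$. Since $D_<+D_>=D-1+z_t$,
$$\mathrm{TPL}_t/M\le D+1+O(1/M)\le2D+O(1/M).$$

Suppose that $t$ is in a high phase. Let $S_<$ and $S_>$ be the sums of $z_s-1$ over the times of this phase before and after $t$. The preceding low phase brings $\hat u$ down to $O(1/M)$, so $\hat u_t\le S_<+O(1/M)$. In the same way $\hat v_t\le S_>+O(1/M)$. The smaller of $S_<$ and $S_>$ is at most $(S-z_t+1)/2$. Using this bound on one side and $D$ on the other gives
$$\mathrm{TPL}_t/M\le D+\frac{S+z_t+1}{2}+O(1/M)\le2D+\frac12+O(1/M).$$

For large $M$, both bounds are below $2D+1=\alpha/M$. ∎

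*Proof of Corollary 2.* For resampling chains, $\epsilon^\circ=\epsilon_m$ under both leakages, and $\bar\epsilon\to\epsilon_m$ as $T\to\infty$. So it suffices to give suitable lists in Theorem 5.

For the factor $2$, take $j$ zeros and one entry $2j$. The hypothesis reads $2j-1<2j$, and the mean $2j/(j+1)$ tends to $2$.

For $K_p$, use only the values $z_L<1<z_H$. Choose rational proportions for which the mean of $\phi(z-1)$ is negative and tends to $0$. Equality holds in (10) at both values, so the mean of $z^{-p}$ tends to $1/K_p$. ∎

## Appendix H: Proof of Theorem 6

Let $C$ be the binary symmetric channel with flip probability $\gamma\in(0,1/2)$. Its loss function is $\ell=\ell_{1-\gamma,\gamma}$. For $x>0$ we have $\sigma_{1-\gamma}+\sigma_\gamma>1$, so
$$\ell''=(\sigma_{1-\gamma}-\sigma_\gamma)(1-\sigma_{1-\gamma}-\sigma_\gamma)<0 .$$
As $\gamma$ goes from $0$ to $1/2$, the value $\ell(\alpha)$ goes from $\alpha$ to $0$. Choose $\gamma$ with $\ell(\alpha)=\alpha/2$.

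Let $l^t=(Y_t,Z_t)$, where the $Z_t$ are independent fair bits and $Y_{t+1}$ is $Z_t$ passed through $C$. This is a stationary Markov chain with
$$P^F\big((y,z),(y',z')\big)=\tfrac12C(z,y'),\qquad P^B\big((y,z),(y',z')\big)=\tfrac12C(y,z').$$
Every vector in $V_t$ depends only on $z$, and every vector in $U_t$ depends only on $y$.

For $h\in\mathcal H(\epsilon_{t+1})$ and $v\in V_{t+1}$, we have $P^F(hv)=C\bar h$, where $\bar h(y')=\frac12\sum_{z'}h(y',z')v(z')$. The vector $\bar h$ has oscillation at most $\epsilon_{t+1}$. Every such vector arises from an $h$ that depends only on $y'$. So the largest oscillation in $V_t$ is $\ell(\epsilon_{t+1})$. Symmetrically, the largest oscillation in $U_t$ is $\ell(\epsilon_{t-1})$.

The two factors depend on different coordinates, so their oscillations add. With $\epsilon_0=\epsilon_{T+1}=0$,
$$\mathrm{TPL}^{\rm ex}_t=\ell(\epsilon_{t-1})+\epsilon_t+\ell(\epsilon_{t+1}).$$
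The alternating schedule is feasible because $2\ell(\alpha)=\alpha$. The constant $\epsilon^\circ$ solves $c+2\ell(c)=\alpha$. Strict concavity gives $\ell(\alpha/2)>\alpha/4$, so $\epsilon^\circ<\alpha/2$. ∎
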